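# Sandwich theorem for quasiconvex functions in every affine position

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ and $g$ be proper quasiconvex functions, bounded below, on a locally convex space of dimension at least two, and let $f$ be upper semicontinuous. We compute the worst duality gap of the quasiaffine sandwich problem for $f$ and $g\circ T$ over all affine homeomorphisms $T$, and we determine when it vanishes. If the lower semicontinuous hulls are unbounded above, it vanishes exactly when one hull depends on a single linear functional, or one is $r$-convex and the other $(-r)$-convex for some $r\in[-\infty,\infty]$. In that case we also prove a stability estimate with sharp, dimension-free constants.

## 1. Introduction

Fenchel duality amounts to inserting an affine function between a convex function and a concave one. For quasiconvex $f$ and $g$ with $f\ge -g$, the natural functions to insert are quasiaffine. For real-valued functions on an interval this is always possible, by a theorem of Förg-Rob, Nikodem and Páles [6]. In locally convex spaces, Suzuki and Kuroiwa [8, Theorem 1] obtained such a function, under upper semicontinuity and an assumption on generators, from the condition

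$$0\notin \operatorname{co}\{x-y\mid f(x)+g(y)<0\}.\tag{1}$$

They verified (1) when $g$ is a constant plus the indicator function of a convex set, and when $f$ and $g$ are both convex [8, Theorems 2 and 4]. Condition (1) depends on the relative position of $f$ and $g$, but these two cases survive every affine change of variable in $g$. Which other pairs behave in this way? For a pair that does not, how large can the duality gap become?

We answer both questions in dimension at least two, for proper quasiconvex functions that are bounded below, with $f$ upper semicontinuous (usc). Theorem 1 is an exact formula for the worst gap, and Theorem 2 describes the pairs without a gap. Suppose also that the lower semicontinuous (lsc) hulls are unbounded above. Then, apart from functions of one linear variable, these pairs form a one-parameter family which joins the two cases of [8]. The gap determines, within a factor 2, the error of the best uniform approximation from below by a pair of one of these types (Theorem 4).

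The family consists of Avriel's $r$-convex functions [3]. Its relation to quasiconvexity of $f(x)+g(y)$ on the product space is due to Debreu and Koopmans [5] and Crouzeix and Lindberg [4]; see [1] for infinite dimensions. Quasiconvexity on the product easily implies (1). The new points are the converse with its exact exceptions, the formula for the gap, and a stable form of the two-factor Debreu–Koopmans theorem (Theorem 3).

Section 2 fixes notation. Section 3 contains the gap formula and the characterization. Section 4 gives stability results and a converse of [8, Theorem 4]. Section 5 compares the results with earlier ones and gives examples.

## 2. Preliminaries

Throughout, $X$ is a real locally convex Hausdorff space with $\dim X\ge2$ and dual $X^*$. Hyperplanes are closed and affine, and $\operatorname{Aff}(X)$ is the group of affine homeomorphisms of $X$. We write $a\wedge b=\min\{a,b\}$, $a\vee b=\max\{a,b\}$, $(f\oplus g)(x,y)=f(x)+g(y)$ and $L(f,\diamond,t)=\{x\mid f(x)\diamond t\}$. The indicator function of $A$ is $\delta_A$. A proper function takes values in $(-\infty,\infty]$ and is somewhere finite.

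A function $K:X\to[-\infty,\infty]$ is *quasiaffine* if $K$ and $-K$ are quasiconvex. The *evenly quasiaffine* functions are those of the form $k\circ v$, with $v\in X^*$ and $k:\mathbb R\to[-\infty,\infty]$ nondecreasing [7].

The lsc hull $\bar f$ of $f$ satisfies

$$L(\bar f,<,t)\subset \operatorname{cl}L(f,<,t)\subset L(\bar f,\le,t)=\bigcap_{s>t}\operatorname{cl}L(f,<,s).\tag{2}$$

Thus $\bar f$ is quasiconvex if $f$ is. For $f,g$ bounded below, the lsc hull of $f\oplus g$ is $\bar f\oplus\bar g$.

**Proposition 1.** *Let $f$ be usc and quasiconvex. If $\bar f\le c$ on an open set $N$, then $f\le c$ on $N$.*

*Proof.* For $t>c$, the open convex set $L(f,<,t)$ is the interior of its closure, and that closure contains $N$. □

A *ridge function* is a function $k\circ v$ with $v\in X^*\setminus\{0\}$ and $k$ arbitrary. We call a convex set a *slab* if its closure contains a hyperplane. Thus half-spaces and $X$ are slabs, while $\emptyset$ is not. We use two elementary facts:

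- A closed convex set containing an affine subspace is invariant under translations parallel to that subspace.
- If $v\ne0$ is bounded above on a hyperplane, that hyperplane is a translate of $\ker v$.

For quasiconvex $f$ with $\inf f=0$, put

$$\tau(f)=\inf\{t>0\mid L(f,<,t)\text{ is a slab}\}\in[0,\infty].$$

Then $L(f,<,t)$ is a slab for $t>\tau(f)$ and is not one for $t<\tau(f)$.

**Proposition 2.** *Let $f$ be quasiconvex.*

(i) *$\bar f$ is a ridge function if and only if every nonempty $L(f,<,t)$ is a slab. For usc $f$, this holds if and only if $f$ is a ridge function.*

(ii) *If $\inf f=0$, then $\tau(f)$ is the infimum of those $\varepsilon\ge0$ for which $\varphi\le\bar f\le\varphi+\varepsilon$ for some ridge function $\varphi$.*

*Proof.* (i) If $f$ or $\bar f$ is a ridge function, the nonempty level sets are slabs by (2). Conversely, suppose that they are slabs. If one of them is not dense, choose $v\neq0$ bounded above on it; otherwise choose any $v\ne0$. As the sets are nested, each nonempty closure contains a translate of $\ker v$, and so is invariant under $\ker v$. By (2), $\bar f$ is invariant too. If $f$ is usc, its strict level sets are the interiors of these closures, so $f$ is also invariant.

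(ii) If $\tau(f)<\infty$, then $(\bar f-\tau(f))\vee0$ is a ridge function by (i), and it works for $\varepsilon=\tau(f)$. Conversely, suppose that $\varphi$ works for $\varepsilon$. For $\theta>0$ choose $x$ with $\bar f(x)<\theta$. Then $\bar f<\varepsilon+\theta$ on a hyperplane through $x$, so $\tau(f)\le\varepsilon+\theta$. □

For real numbers $a_i$ and convex weights $\lambda_i$, put

$$M_r(a;\lambda)=\frac1r\log\sum_i\lambda_ie^{ra_i}\quad(r\ne0),\qquad M_0(a;\lambda)=\sum_i\lambda_ia_i .$$

This mean is continuous and nondecreasing in $r$. For positive weights it tends to $\min_i a_i$ as $r\to-\infty$.

**Definition 1** (cf. [3]). For $r\in\mathbb R$, a proper function $\varphi$ is *$r$-convex* if $\varphi(\sum\lambda_ix_i)\le M_r((\varphi(x_i));\lambda)$ for all convex combinations of points of $\operatorname{dom}\varphi$. It is *$\infty$-convex* if it is quasiconvex. It is *$(-\infty)$-convex* if its domain is convex and it is constant there.

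If $\varphi$ is $r$-convex and $\psi$ is $(-r)$-convex, then $\varphi\oplus\psi$ is quasiconvex. This is clear for $r=\pm\infty$. For finite $r$, the inequalities $a_i+b_i\le c$ give $M_r(a;\lambda)\le M_r(c-b;\lambda)=c-M_{-r}(b;\lambda)$.

## 3. Sandwich theorem

Let $f$ and $g$ be proper. For $\alpha\in\mathbb R$ and $T\in\operatorname{Aff}(X)$, put $U_\alpha=L(f\oplus g,<,\alpha)$ and

$$p(T)=\inf_X(f+g\circ T),\qquad d(T)=\sup\{\alpha\mid f\ge K\ge\alpha-g\circ T\text{ for some quasiaffine }K\}.$$

Clearly $d(T)\le p(T)$.

**Definition 2.** The pair $(f,g)$ has the *sandwich property* if, whenever $T\in \operatorname{Aff}(X)$, $\alpha\in\mathbb R$ and $f\ge\alpha-g\circ T$, there is a quasiaffine $K$ with $f\ge K\ge\alpha-g\circ T$. Its *worst gap* is

$$\Gamma(f,g)=\inf\{\varepsilon\ge0\mid p(T)\le d(T)+\varepsilon\text{ for all }T\in\operatorname{Aff}(X)\}\in[0,\infty].$$

We begin with five lemmas. In the first, the implication from (iii) to (i) is the construction in [8, Theorem 1].

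**Lemma 1.** *Let $f$ be usc. For $T\in\operatorname{Aff}(X)$ and $\alpha\in\mathbb R$, the following are equivalent:*

(i) *$f\ge K\ge\alpha-g\circ T$ for some evenly quasiaffine $K$;*

(ii) *the same holds for some quasiaffine $K$;*

(iii) *$0\notin B:=\operatorname{co}\{x-z\mid f(x)+g(Tz)<\alpha\}$;*

(iv) *the graph of $T$ does not meet $\operatorname{co}U_\alpha$.*

*Proof.* The affine map $(x,y)\mapsto x-T^{-1}y$ sends $\operatorname{co}U_\alpha$ onto $B$ and vanishes exactly on the graph. Hence (iii) and (iv) are equivalent. Also, (i) implies (ii).

Assume (iii). Since $B$ is open and convex, some $v\in X^*$ is negative on $B$. Put $K(z)=\inf\{f(x)\mid\langle v,x\rangle\ge\langle v,z\rangle\}$. Then $K$ is evenly quasiaffine and $K\le f$. If $K(z)<\alpha-g(Tz)$, there is $x$ with $x-z\in B$ and $\langle v,x-z\rangle\ge0$, which is impossible. This gives (i).

Assume (ii), and take finitely many $x_i,z_i,t_i$ with $f(x_i)<t_i<\alpha-g(Tz_i)$. Let $E$ be the span of the $x_i$ and $z_i$. The set $C_i=E\cap L(K,<,t_i)$ and its complement in $E$ are convex. Moreover, $x_i\in\operatorname{int}_EC_i$ and $z_i\notin C_i$. By separation in $E$, the sets $\operatorname{int}_EC_i$ are open half-spaces. They are nested, so they have the form $\{u<c_i\}$ for one linear form $u$. Thus $u(x_i-z_i)<0$ for every $i$, and no convex combination of the $x_i-z_i$ vanishes. This gives (iii). □

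Since $\operatorname{co}U_\alpha=\bigcup_{\beta<\alpha}\operatorname{co}U_\beta$, these conditions hold exactly when $\alpha\le d(T)$. So for usc $f$, the sandwich property is equivalent to $\Gamma(f,g)=0$.

**Lemma 2.** *Let $f,g$ be quasiconvex, $f$ usc, and $f\ge\alpha-g\circ T$. Suppose that $f$ or $\bar g$ is a ridge function, or that $L(f,<,t_0)$ and $L(g,<,\alpha-t_0)$ are both slabs for some $t_0$. Then $\alpha\le d(T)$.*

*Proof.* Put $A_t=L(f,<,t)$ and $B_t=T^{-1}L(g,<,\alpha-t)$, and let $J$ be the set of $t$ for which both are nonempty. Then $B=\operatorname{co}\bigcup_{t\in J}(A_t-B_t)$. Each $A_t-B_t$ is open, convex and misses $0$, so some $v_t\in X^*$ is negative on it.

For $t<t'$ in $J$, both $v_t$ and $v_{t'}$ are negative on $A_t-B_{t'}$. If $A_t$ or $B_{t'}$ is a slab, so is this difference, and then $v_{t'}$ is a positive multiple of $v_t$. In the ridge cases this applies to all $t<t'$, by Proposition 2. In the last case it applies whenever one of $t,t'$ equals $t_0$. Hence all $v_t$ are positive multiples of one functional, and $0\notin B$. □

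For the rest of this section we assume:

> **(A)** $f$ and $g$ are proper and quasiconvex, $f$ is usc, and $\inf f=\inf g=0$.

For functions bounded below the last condition is only a normalization, since adding constants does not change $\Gamma$. Under (A), the function $K$ of Lemma 1 may be replaced by the bounded function $(K\vee0)\wedge(\alpha\vee0)$. Consequently $d(T)$ is the Fenchel-type dual value

$$d(T)=\sup_K\Big\{\inf_X(f-K)+\inf_X(g\circ T+K)\Big\},$$

where $K$ ranges over the real-valued evenly quasiaffine functions.

**Lemma 3.** *For every $T$ we have $p(T)\le d(T)+(\tau(f)\wedge\tau(g))$. If $d(T)<p(T)$, then $p(T)\le\tau(f)+\tau(g)$.*

*Proof.* Let $\tau(f)<\infty$. The function $f_0=(f-\tau(f))\vee0$ is a usc quasiconvex ridge function, and $f_0\le f\le f_0+\tau(f)$. Lemma 2 for $(f_0,g)$ gives $\alpha\le d(T)$ for every real $\alpha\le p(T)-\tau(f)$. The same argument applies to $(g-\tau(g))\vee0$, whose hull is a ridge function.

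If $p(T)>\tau(f)+\tau(g)$, the last case of Lemma 2 applies to every real $\alpha$ with $\tau(f)+\tau(g)<\alpha\le p(T)$. Thus $d(T)=p(T)$. □

Define $m=\sup\bar f\wedge\sup\bar g$ and

$$\Phi(x,y)=\min\big\{(\bar f(x)\wedge\tau(f))+(\bar g(y)\wedge\tau(g)),\ m\big\},$$

$$Q(x,y)=\inf\{\alpha\mid(x,y)\in\operatorname{cl}\operatorname{co}U_\alpha\}.$$

The function $Q$ is the greatest lsc quasiconvex minorant of $f\oplus g$. In particular, $Q\le\bar f\oplus\bar g$. Since $\Phi$ is lsc,

$$\Phi\le Q+\varepsilon\iff \Phi\le\alpha+\varepsilon\text{ on }\operatorname{co}U_\alpha\text{ for every }\alpha\in\mathbb R.\tag{3}$$

The next lemma is the main step. It turns a lower bound at one point of $X\times X$ into a lower bound along a whole graph.

**Lemma 4.** *If $\alpha\in\mathbb R$ and $\alpha<\Phi(x,y)$, there is $T\in\operatorname{Aff}(X)$ with $Tx=y$ and $p(T)\ge\alpha$.*

*Proof.* Write $\alpha=t+s$ with $t<\bar f(x)\wedge\tau(f)$ and $s<\bar g(y)\wedge\tau(g)$. Put

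$$A_0=L(f,<,t),\quad A_1=L(f,<,\alpha),\quad B_0=L(g,<,s),\quad B_1=L(g,<,\alpha).$$

Since $\alpha<m$, the set $A_1$ is not dense, so some $v_1\ne0$ is bounded above on it. Since $x\notin\operatorname{cl}A_0$, there is $v_0$ with $\sup_{z\in A_0}\langle v_0,z-x\rangle<0$.

Some $u\notin\mathbb Rv_1$ is bounded above on $A_0$. For $A_0=\emptyset$ this follows from $\dim X\ge2$. For $A_0\ne\emptyset$, if there were no such $u$, then $\operatorname{cl}A_0$ would be invariant under $\ker v_1$, although $A_0$ is not a slab. Adding a small positive multiple of $u$ to $v_0$ if necessary, we make $v_0,v_1$ linearly independent.

Construct independent $w_0,w_1$ from $B_0,B_1,y$ in the same way. After positive rescaling,

$$\langle v_0,\cdot-x\rangle<-1\text{ on }A_0,\qquad\langle v_1,\cdot-x\rangle<1\text{ on }A_1,$$

$$\langle w_0,\cdot-y\rangle<-1\text{ on }B_0,\qquad\langle w_1,\cdot-y\rangle<1\text{ on }B_1.$$

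Let $N$ be the common kernel of the four functionals. It has a finite-dimensional topological complement $E$, on which both pairs remain independent. Extending a suitable automorphism of $E$ by the identity of $N$, we obtain a linear homeomorphism $S$ with

$$w_1\circ S=-v_0,\qquad w_0\circ S=-v_1.$$

Put $Tz=y+S(z-x)$, and suppose that $f(z)+g(Tz)<\alpha$. Then $z\in A_1$ and $Tz\in B_1$, and also $z\in A_0$ or $Tz\in B_0$. If $z\in A_0$, then $\langle w_1,Tz-y\rangle>1$, contrary to $Tz\in B_1$. If $Tz\in B_0$, then $\langle v_1,z-x\rangle>1$, contrary to $z\in A_1$. □

**Lemma 5.** *Suppose that $\varepsilon\ge0$, $\Phi\le Q+\varepsilon$ and $\tau(f)<\infty$.*

(i) *For every $y\in X$,*

$$\min\{\tau(f)+\bar g(y),\ \tau(f)+\tau(g),\ m\}\le(\tau(f)\vee\bar g(y))+\varepsilon .$$

(ii) *If $\varepsilon<\tau(f)\wedge\tau(g)$ and $\tau(f)+\tau(g)\le m$, then $\tau(g)=\infty$ and $\bar g\le\varepsilon$ on $\operatorname{dom}\bar g$.*

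*The lemma also holds with $f$ and $g$ interchanged.*

*Proof.* (i) We may assume $\bar g(y)<\infty$. Let $\gamma>\tau(f)\vee\bar g(y)$ and $C=\operatorname{cl}\operatorname{co}U_\gamma$. Choose $t\in(\tau(f),\gamma)$, a hyperplane $x_1+H\subset\operatorname{cl}L(f,<,t)$ with $H$ linear, and $y_1$ with $g(y_1)<\gamma-t$. Then $(x_1+H)\times\{y_1\}\subset C$, so $C$ is invariant under $H\times\{0\}$.

Choose $x_0$ with $f(x_0)+\bar g(y)<\gamma$. By (2), $(x_0,y)\in C$, and therefore $(x_0+H)\times\{y\}\subset C$. For $t'<\tau(f)$, the set $L(f,<,t')$ is not a slab, so $\bar f(x)\ge t'$ for some $x\in x_0+H$. Hence

$$\min\{t'+(\bar g(y)\wedge\tau(g)),\,m\}\le\Phi(x,y)\le\gamma+\varepsilon.$$

Let $t'\uparrow\tau(f)$ and $\gamma\downarrow\tau(f)\vee\bar g(y)$.

(ii) Put $\sigma=\tau(f)+\tau(g)-\varepsilon$. If $\varepsilon<\bar g(y)<\sigma$, all three terms on the left of (i) exceed the right side. So $\bar g$ takes no value in $(\varepsilon,\sigma)$. By (2), $\operatorname{cl}L(g,<,s)=L(\bar g,\le,\varepsilon)$ for all $s$ in this interval. A finite $\tau(g)$ would lie in the interval, and this one set would both be and not be a slab. Thus $\tau(g)=\sigma=\infty$, which proves (ii).

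Upper semicontinuity was not used, so the argument is symmetric. □

We can now compute the worst gap.

**Theorem 1.** *Under* (A),

$$\Gamma(f,g)=\sup_{\operatorname{dom}Q}\big((\Phi-Q)\vee0\big).$$

*In particular, if no strict level set of $f$ or $g$ is a slab (for instance, if all are bounded), then*

$$\Gamma(f,g)=\sup_{(x,y)\in\operatorname{dom}Q}\{\bar f(x)+\bar g(y)-Q(x,y)\}.$$

*Proof.* Fix $\varepsilon\in[0,\infty)$. We show that $p\le d+\varepsilon$ on $\operatorname{Aff}(X)$ if and only if $\Phi\le Q+\varepsilon$.

Assume $p\le d+\varepsilon$. Let $(x,y)\in\operatorname{co}U_\alpha$ and let $\beta<\Phi(x,y)$ be real. Lemma 4 gives $T$ with $Tx=y$ and $p(T)\ge\beta$, while $d(T)<\alpha$ by Lemma 1. Hence $\beta\le\alpha+\varepsilon$, and (3) applies.

Conversely, assume $\Phi\le Q+\varepsilon$, and suppose that $p(T)>d(T)+\varepsilon$. Choose real $\alpha,\beta$ with $d(T)<\alpha$ and $\alpha+\varepsilon<\beta<p(T)$. The function $\beta-f\circ T^{-1}$ is an lsc minorant of $g$, so

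$$f+\bar g\circ T\ge\beta.\tag{4}$$

Both infima are $0$, so (4) gives $\sup f\ge\beta$ and $\sup\bar g\ge\beta$. By Proposition 1 and Lemma 3,

$$m>\alpha+\varepsilon,\qquad\tau(f)+\tau(g)>\alpha+\varepsilon,\qquad\tau(f)\wedge\tau(g)>\varepsilon.\tag{5}$$

By Lemma 1 there is $(x',y)\in\operatorname{co}U_\alpha$ with $y=Tx'$. Write this point as a convex combination of points of $U_\alpha$. As $f$ is usc, their first coordinates can all be translated by the same small vector. Thus $N\times\{y\}\subset\operatorname{co}U_\alpha$ for an open neighborhood $N$ of $x'$. Quasiconvexity and (A) also give

$$\operatorname{co}U_\alpha\subset L(f,<,\alpha)\times L(g,<,\alpha).\tag{6}$$

Put $b=\bar g(y)$. By (4), $f(x')>\alpha+\varepsilon-b$. Proposition 1 yields $x\in N$ such that $a=\bar f(x)$ satisfies $a+b>\alpha+\varepsilon$. By (6), $a,b<\alpha$, and hence $a,b>\varepsilon$.

Since $\Phi(x,y)\le\alpha+\varepsilon<(a+b)\wedge m$, we have $a>\tau(f)$ or $b>\tau(g)$. Suppose $a>\tau(f)$. Then $(\tau(f)\vee b)+\varepsilon<\alpha+\varepsilon$, so by (5) this number is smaller than both $m$ and $\tau(f)+\tau(g)$. It is also smaller than $\tau(f)+b$, because $\tau(f)\wedge b>\varepsilon$. This contradicts Lemma 5(i). The case $b>\tau(g)$ is symmetric.

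For the last assertion, dense convex sets are slabs, so its hypothesis gives $\tau(f)=\tau(g)=m=\infty$. □

**Theorem 2.** *Under* (A), *the pair $(f,g)$ has the sandwich property if and only if at least one of the following holds:*

(i) *$f$ or $\bar g$ is a ridge function;*

(ii) *$(\bar f\oplus\bar g)\wedge m$ is quasiconvex on $X\times X$.*

*The inserted functions can then be chosen bounded and evenly quasiaffine.*

*Proof.* Case (i) is covered by Lemma 2. In case (ii), $\Phi\le(\bar f\oplus\bar g)\wedge m\le Q$, so Theorem 1 applies. The last assertion was noted after (A).

Conversely, suppose that $\Gamma(f,g)=0$ and that (i) fails. Then $\Phi\le Q$ and $\tau(f),\tau(g)>0$. Let $(x,y)\in\operatorname{co}U_\alpha$, put $a=\bar f(x)$ and $b=\bar g(y)$, and suppose that $(a+b)\wedge m>\alpha$. By (6), $0<a,b<\alpha$. Since $\Phi(x,y)\le\alpha$, we have $a>\tau(f)$ or $b>\tau(g)$, and by symmetry we take the former.

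The number $\tau(f)\vee b$ is smaller than both $m$ and $\tau(f)+b$. Lemma 5(i) therefore gives $\tau(f)+\tau(g)\le\tau(f)\vee b<\alpha<m$. But then Lemma 5(ii) gives $\tau(g)=\infty$, a contradiction.

So the lsc function $(\bar f\oplus\bar g)\wedge m$ is at most $\alpha$ on $\operatorname{co}U_\alpha$ for every $\alpha$. Hence it is at most $Q$. It thus equals $Q\wedge m$, which is quasiconvex. □

## 4. Applications

We first turn closeness of a direct sum to a quasiconvex function into separate conditions on its terms. The case $\varepsilon=0$ of the next theorem is a form of the results in [1, 4, 5], and the comparison with exponentials in the proof comes from those papers.

**Theorem 3.** *Let $\varphi,\psi$ be proper lsc quasiconvex functions on $X$, and let $0\le\varepsilon<\infty$. Suppose that $R\le\varphi\oplus\psi\le R+\varepsilon$ for some quasiconvex $R$ on $X\times X$. Then there are $r\in[-\infty,\infty]$, an $r$-convex $\varphi_0$, a $(-r)$-convex $\psi_0$, and $\varepsilon_1,\varepsilon_2\ge0$ such that*

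$$\varphi_0\le\varphi\le\varphi_0+\varepsilon_1,\qquad\psi_0\le\psi\le\psi_0+\varepsilon_2,\qquad\varepsilon_1+\varepsilon_2\le2\varepsilon.$$

*Proof.* Fix $r\in\mathbb R$ and finite families $x_i\in\operatorname{dom}\varphi$ and $y_j\in\operatorname{dom}\psi$. Put $a_i=\varphi(x_i)$ and $b_j=\psi(y_j)$. On the two simplices of weights, define the defects

$$u(\lambda)=\varphi\Big(\sum\lambda_ix_i\Big)-M_r(a;\lambda),\qquad w(\mu)=\psi\Big(\sum\mu_jy_j\Big)-M_{-r}(b;\mu).$$

They vanish at the vertices and are bounded above, by quasiconvexity. Let $\eta$ and $\eta'$ be their suprema over weights with at most two nonzero entries. We claim that

$$u(\lambda)+w(\mu)\le\varepsilon+(\eta\vee\eta')\quad\text{for all }\lambda,\mu.\tag{7}$$

Put $c=M_r(a;\lambda)+M_{-r}(b;\mu)$. The equation $M_r(a;\lambda')+M_{-r}(b;\mu')=c$ is affine in $(\lambda',\mu')$ if $r=0$. For $r\ne0$ it is equivalent to the affine equation

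$$\sum\lambda_i'e^{ra_i}=e^{rc}\sum\mu_j'e^{-rb_j}.$$

Its solutions form a polytope whose extreme points lie in faces of dimension at most one of the product of the simplices. At such a point one weight vector is a vertex, and the other has at most two nonzero entries. So $R\le\varphi\oplus\psi\le c+(\eta\vee\eta')$ at the corresponding point of $X\times X$. By quasiconvexity, the same bound holds for $R(\sum\lambda_ix_i,\sum\mu_jy_j)$. This value is at least $c+u(\lambda)+w(\mu)-\varepsilon$, which proves (7).

Let $I$ be the set of real $r$ for which every two-point defect $u$ is at most $\varepsilon$. Define $I'$ in the same way for $w$. Both sets are closed. For two-point families, (7) gives $\eta+\eta'\le\varepsilon+(\eta\vee\eta')$, that is, $\eta\wedge\eta'\le\varepsilon$. The two families can be chosen independently, so $I\cup I'=\mathbb R$.

Suppose that $r\in I\cap I'$. Let $\varepsilon_1$ and $\varepsilon_2$ be the suprema of $u$ and $w$ over all finite families and weights. By (7), $\varepsilon_1+\varepsilon_2\le2\varepsilon$. Put

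$$\varphi_0(x)=\inf\Big\{M_r((\varphi(x_i));\lambda)\ \Big|\ x=\sum\lambda_ix_i,\ x_i\in\operatorname{dom}\varphi\Big\},$$

the infimum being over finite convex combinations. Then $\varphi-\varepsilon_1\le\varphi_0\le\varphi$, and merging convex combinations shows that $\varphi_0$ is $r$-convex. Define $\psi_0$ likewise, with $-r$.

If $I\cap I'=\emptyset$, then one of the sets is $\mathbb R$, by connectedness. Suppose $I'=\mathbb R$; the other case is symmetric. Letting $r\to\infty$ gives

$$\psi((1-\theta)y_0+\theta y_1)\le\psi(y_0)+\varepsilon\qquad(y_0,y_1\in\operatorname{dom}\psi,\ 0<\theta<1).$$

As $\theta\to1$, lower semicontinuity gives $\psi(y_1)\le\psi(y_0)+\varepsilon$. Take $r=\infty$, $\varphi_0=\varphi$ and $\psi_0=\inf\psi+\delta_{\operatorname{dom}\psi}$. □

Let $\rho_r(\varphi)$ be the infimum of those $\varepsilon\ge0$ for which $\varphi_0\le\varphi\le\varphi_0+\varepsilon$ for some $r$-convex $\varphi_0$. By Proposition 2(ii), $\tau$ is the corresponding error for ridge functions. Put

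$$\Lambda(f,g)=\min\Big\{\tau(f),\ \tau(g),\ \inf_{r\in[-\infty,\infty]}\big(\rho_r(\bar f)+\rho_{-r}(\bar g)\big)\Big\}.$$

**Theorem 4.** *Assume* (A) *and $\sup\bar f=\sup\bar g=\infty$. Then*

$$\Gamma(f,g)\le\Lambda(f,g)\le2\,\Gamma(f,g),$$

*and neither constant can be improved. The sandwich property holds if and only if $f$ or $\bar g$ is a ridge function, or $\bar f$ is $r$-convex and $\bar g$ is $(-r)$-convex for some $r\in[-\infty,\infty]$.*

*Proof.* Lemma 3 gives $\Gamma\le\tau(f)\wedge\tau(g)$. Let $\varphi_0\le\bar f\le\varphi_0+\varepsilon_1$ and $\psi_0\le\bar g\le\psi_0+\varepsilon_2$, where $\varphi_0$ is $r$-convex and $\psi_0$ is $(-r)$-convex. Then $\varphi_0\oplus\psi_0$ is a quasiconvex minorant of $f\oplus g$. So $\Phi\le\alpha+\varepsilon_1+\varepsilon_2$ on $\operatorname{co}U_\alpha$. By (3) and Theorem 1, $\Gamma\le\varepsilon_1+\varepsilon_2$. Thus $\Gamma\le\Lambda$.

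Now let $\varepsilon=\Gamma<\infty$, so that $\Phi\le Q+\varepsilon$. We may assume $\tau(f)\wedge\tau(g)>\varepsilon$. If both numbers are infinite, then $\Phi=\bar f\oplus\bar g$, and Theorem 3 with $R=Q$ gives minorants of total error at most $2\varepsilon$. If $\tau(f)<\infty$, Lemma 5(ii) shows that $\bar f$ and $\delta_{\operatorname{dom}\bar g}$ are minorants for $r=\infty$ of total error at most $\varepsilon$. The case $\tau(g)<\infty$ is symmetric.

For $\varepsilon=0$ these minorants equal $\bar f$ and $\bar g$, which gives the characterization. Sharpness is shown in Example 3. □

If the weight of $g$ may also vary, the family collapses to the two cases found in [8].

**Corollary 1.** *Under the assumptions of Theorem 4, suppose that neither $f$ nor $\bar g$ is a ridge function. Then $(f,\lambda g)$ has the sandwich property for every $\lambda>0$ if and only if $\bar f$ and $\bar g$ are both convex, or one of them is an indicator function.*

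*Proof.* Sufficiency follows from Theorem 4. For necessity, suppose that neither hull is an indicator function. For each $\lambda>0$, Theorem 4 gives a finite $r_\lambda$ such that $\bar f$ is $r_\lambda$-convex and $\bar g$ is $(-\lambda r_\lambda)$-convex.

As at the end of the proof of Theorem 3, an lsc function that is $r$-convex for arbitrarily negative $r$ is constant on its domain. So there is $C>0$ with $r_\lambda\ge-C$ and $-\lambda r_\lambda\ge-C$ for all $\lambda$. Hence $\bar f$ is $(C/\lambda)$-convex and $\bar g$ is $C\lambda$-convex for all $\lambda$. Let $\lambda\to\infty$ and $\lambda\to0$, respectively. □

Our last application is a converse of [8, Theorem 4]. It assumes neither quasiconvexity nor a lower bound.

**Theorem 5.** *For a proper usc function $f$ on $X$, the following are equivalent:*

(i) *for every proper convex $g$ with $f\ge-g$, there is a quasiaffine $K:X\to[-\infty,\infty]$ with $f\ge K\ge-g$;*

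(ii) *$f$ is a quasiconvex ridge function, or $f=f_0\wedge c$ with $f_0$ proper convex and $c\in(-\infty,\infty]$.*

*Proof.* Assume (ii). The ridge case follows from Lemma 2. In the other case, $f(x)+g(y)<0$ implies $f(x)<-g(y)\le c$, so $f(x)=f_0(x)$. Thus $U_0=L(f_0\oplus g,<,0)$ is convex. It misses the diagonal, and Lemma 1 gives (i).

Assume (i). Testing with $g=\delta_{\{x\}}-t$ for real $t\le f(x)$ shows that $f$ is a supremum of quasiaffine functions. Hence $f$ is quasiconvex. Suppose that it is not a ridge function, so that some nonempty $L(f,<,t_1)$ is not a slab. For $\inf f<a<t_1$, put $f_a=(f-a)\vee0$. This function is usc and quasiconvex, has infimum $0$, and is not a ridge function.

The function $f_a$ also satisfies (i). Indeed, let $f_a\ge-g$ with $g$ proper convex. If $g\ge0$, insert $0$. Otherwise $g'=g-a+\delta_{L(g,<,0)}$ is proper convex and $f\ge-g'$. If $f\ge K\ge-g'$, then $f_a\ge(K-a)\vee0\ge-g$.

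Fix $e\ne0$ in $X$. Define $g(\lambda e)=\lambda$ for $\lambda\ge0$, and $g=\infty$ off this ray. Every $g\circ T-\alpha$ is proper convex, so $(f_a,g)$ has the sandwich property. Also, $g$ is lsc and is not a ridge function. Put $c=\sup f=\sup\bar f$, so that $m=c-a$ for this pair.

By Theorem 2, for $a<\beta<c$ the set $\{(x,\lambda)\mid\lambda\ge0,\ (\bar f(x)\vee a)+\lambda\le\beta\}$ is convex. Substituting $t=\beta-\lambda$, we see that $\{(x,t)\mid\bar f(x)\vee a\le t\le\beta\}$ is convex. As $a\downarrow\inf f$ and $\beta\uparrow c$, these sets increase to the convex set

$$\{(x,t)\mid\bar f(x)\le t,\ \inf f<t<c\}.$$

By Proposition 1, its interior is $\{(x,t)\mid f(x)<t<c\}$, which is therefore convex. So $f_0=f+\delta_{L(f,<,c)}$ is proper convex, and $f=f_0\wedge c$. □

## 5. Discussion

Within the assumptions of Theorem 4, the pairs in [8, Theorem 4] correspond to $r=0$, and those in [8, Theorem 2] to $r=\infty$. The results of [1, 4, 5] concern exact quasiconvexity of a direct sum. Theorem 2 derives that property, up to closure, truncation and the ridge exceptions, from duality on $X$ alone. Upper bounds for duality gaps in terms of a lack of convexity are classical [2]. In Theorem 1, varying the position makes such a bound exact.

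The lower bounds in (A) exclude vacuous cases. For example, if $\inf f=-\infty$ and $g$ is bounded above, then $p(T)=-\infty$ for every $T$. The truncation in Theorem 2 is also needed. In a normed space, $f=\|\cdot\|\wedge1$ and $g=\|\cdot\|$ satisfy Theorem 2(ii), although $f\oplus g$ is not quasiconvex.

In the following examples, $X$ is the Euclidean plane.

**Example 1.** Let $f(x)=\log(1+\|x\|^2)$. For $\mu>0$, let $g(y)=-\mu\log(1-\|y\|^2)$ on the open unit disc, and $g=\infty$ elsewhere. For $r>0$, the function $(1+\|x\|^2)^r$ is convex exactly when $r\ge1/2$, and $(1-\|y\|^2)^{r\mu}$ is concave on the disc exactly when $r\mu\le1$. By Theorem 4, the sandwich property holds if and only if $\mu\le2$. Here $f$ is not convex and $g$ is not an indicator function.

**Example 2.** Similarities cannot replace affine maps in Theorem 2. Let $f=g=\|\cdot\|^{1/2}$. If $T$ is a similarity, the sets $A_t-B_t$ in the proof of Lemma 2 are concentric discs. Their union is convex, so $d(T)=p(T)$. Now take the area-preserving map

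$$T(x_1,x_2)=\big(16(x_1-1),\ x_2/16-1\big).$$

If $f(x)+g(Tx)<2$, then $|x_2|<4$ and $|x_1-1|<1/4$, so $\|x\|,\|Tx\|>3/4$. Hence $p(T)\ge\sqrt3$. The graph of $T$ contains $((1,0),(0,-1))$, which is the midpoint of $((2,0),(0,0))$ and $((0,0),(0,-2))$. By Lemma 1, $d(T)\le\sqrt2$.

**Example 3.** Both constants in Theorem 4 are attained. Fix a unit vector $e$.

First let $f=g=\lfloor\|\cdot\|\rfloor$, so that $\bar f=(\lceil\|\cdot\|\rceil-1)\vee0$. Let $n<\alpha\le n+1$ with $n\ge0$ an integer. On $\operatorname{co}U_\alpha$ we have $\|x\|+\|y\|<n+2$, so the integer $\bar f(x)+\bar g(y)$ is at most $n+1$. By (3) and Theorem 1, $\Gamma\le1$.

For $0<\theta<1$, a convex minorant of $\bar f$ is at most $\theta$ at $(1+\theta)e$, where $\bar f=1$. Hence $\rho_0(\bar f)\ge1$. For $r<0$, a real-valued $r$-convex function on $X$ is constant, because a positive concave function on $X$ is constant. Hence $\rho_r(\bar f)=\infty$. It follows that $\Lambda\ge2$, and so $\Gamma=1$ and $\Lambda=2$.

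Next let $f=g=\lfloor\|\cdot\|\rfloor+\delta_{\{\|\cdot\|<2\}}$. Taking $r=\infty$ gives $\Lambda\le1$. At $(1.4e,1.4e)$, the midpoint of $(0.9e,1.9e)$ and $(1.9e,0.9e)$, we have $\Phi=2$ and $Q\le1$. Thus $\Gamma=\Lambda=1$.
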